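# Policy Learning with Self-Selection under Unobserved Confounding: The Optimal Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the largest welfare that confounded observational data can guarantee when the policymaker may use any incentive-compatible mechanism, including mandates, restricted menus, lotteries and prices. We impose the marginal sensitivity model (MSM) on preference rankings and derive an exact formula for this guarantee, for any number of treatments and any closed convex constraint on treatment shares. Prices and cardinal information never raise it. When the shares are given, random priority is optimal for every value of the sensitivity parameter at once. When they are free, it is optimal to remove the treatments whose robust index falls below a threshold and let individuals choose among the rest. In a large population, the optimal guarantee can be learned with regret of order $\sqrt{\mathrm{VC}/n}$. With $N$ individuals and hard capacities, a strategy-proof rule comes within $O(N^{-1/2})$ of the optimum, apart from estimation error.

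*JEL codes*: C14, C44, D47, D82

*Keywords*: Partial Identification, Sensitivity Analysis, Self-Selection, Mechanism Design

## 1 Introduction

Many public programs let participants pick their own treatment. Families choose a preschool, job seekers a training course, and retirees a health plan. The resulting data are confounded, because the private information behind a choice also predicts its outcome.

Sensitivity analysis allows policies to be learned from such data. Jin, Xu, Zheng and Zhou (2025), hereafter JXZZ, derive sharp worst-case welfare criteria under the MSM and optimize them at the parametric rate. Following Ida et al. (2021), they also add self-selection as a policy arm. In both of their applications, that arm receives over 90% of the population once the sensitivity parameter reaches $1.5$.

Such a finding may reflect the limits of the data or the bluntness of the policies considered. A mandate moves everyone who would have chosen otherwise, and the outcome of every person moved is unidentified. The policymaker would prefer to move only those whose choices are poor. However, she does not observe what a new applicant would choose, and applicants who expect to be overruled will misreport. The underlying question is therefore: **what is the most that observational data can guarantee over all ways of using self-selection, and which policy achieves it?**

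### 1.1 Main Contributions

We answer this question exactly under an MSM for preference rankings. With two treatments, this is the usual MSM.

Theorem 3.1 gives the max-min welfare over all incentive-compatible mechanisms whose treatment shares lie in a closed convex class. The upper bound holds even if the policymaker knows the full counterfactual distribution and can charge arbitrary prices. A lottery over menus attains it without payments. If the class is compact, random priority with quotas attains it.

Theorem 3.2 solves the unconstrained problem in closed form. With two treatments, it shows that the three-arm rule of JXZZ is optimal among all mechanisms. With three or more, their arms can miss the entire attainable improvement. Theorem 3.3 shows that changing the shares by $\varepsilon$ in total variation need displace at most a fraction $\varepsilon(1+\log(1/\varepsilon))$ of the population, and that this bound is sharp.

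Section 4 gives learning algorithms. Their benchmark is the best guarantee over all mechanisms, which is at least the best guarantee of compulsory assignment and can be strictly larger.

### 1.2 Related Literature

Kitagawa and Tetenov (2018) and Athey and Wager (2021) learn compulsory assignment rules under point identification. Kallus and Zhou (2021), JXZZ and Hess et al. (2026) do so under the MSM of Tan (2006). Our single-treatment bound and its quantile representation come from Dorn and Guo (2023) and Dorn, Guo and Kallus (2025).

Stensrud, Laurendeau and Sarvet (2024) and Levis et al. (2024) study policies that depend on the treatment an individual would naturally take. The latter paper is closest to ours. It shows that implementing given shares by a maximal coupling with the natural treatment narrows the welfare bounds. Both papers treat the natural treatment as available to the policymaker. We solve the problem in which it is private.

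The priority lottery below is the probabilistic serial rule of Bogomolnaia and Moulin (2001), which is the large-market limit of random priority (Che and Kojima, 2010). Ashlagi and Shi (2016) characterize lottery-plus-cutoff rules among ordinal mechanisms. Worst-case optimality results for other objectives appear in Filos-Ratsikas, Frederiksen and Zhang (2014) and Bogomolnaia and Moulin (2015). To our knowledge, exact optimality for partially identified outcomes, against cardinal mechanisms with payments, is new.

Justifying a simple mechanism by a least favorable distribution follows Frankel (2014) and Carroll (2017). Ladders of utility scales, related to the one in our proof, appear in Filos-Ratsikas and Miltersen (2014). Threshold menus resemble the revenue-ordered assortments of Rusmevichientong and Topaloglu (2012). The price update in Algorithm 2 is standard online dual descent (Agrawal and Devanur, 2015).

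## 2 Problem Statement and Preliminaries

We observe $n$ independent draws of $Z=(X,A,Y)\sim P$. Here $X\in\mathcal X$ is a vector of covariates, $A\in\mathcal A=\{1,\dots,d\}$ is the treatment, and $Y=Y(A)$, with potential outcomes $Y(a)\in[0,1]$. Outcomes do not depend on how a treatment was obtained.

Each individual has a private utility vector $V\in\mathcal V$, where $\mathcal V\subset\mathbb R^d$ is the set of vectors with distinct coordinates. Let $R$ be the ranking induced by $V$. The data come from free choice, so $A$ is the top of $R$. Utilities need not agree with outcomes. The target population has the same distribution as the sampled one.

Let $e_a(x)=\mathbb P(A=a\mid X=x)$, assumed positive. Let $F_a(\cdot\mid x)$ and $m_a(x)$ be the distribution and mean of $Y$ given $X=x,A=a$. We write $\Delta$ for the simplex on $\mathcal A$, $z(T)=\sum_{a\in T}z_a$, $[k]=\{1,\dots,k\}$ and $\mathrm{TV}(z,z')=\frac12\|z-z'\|_1$. We often suppress $x$.

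**Example 1 (Head Start Enrollment).** The treatments are Head Start, another preschool and no preschool. JXZZ either mandate one of them or allow all three. A district could also allow only two, ration seats by lottery, or subsidize attendance.

### 2.1 The Marginal Sensitivity Model

**Assumption 2.1 (MSM for Rankings).** Fix $\Lambda\ge1$. The law $Q$ of $(X,V,Y(1),\dots,Y(d))$ satisfies
$$
\Lambda^{-1}\le \frac{dQ(Y(b)\in\cdot\mid X,R=r)}{dF_b(\cdot\mid X)}\le\Lambda
$$
for every $b$ and every ranking $r$ that has positive conditional probability and whose top is not $b$.

Let $\mathcal P(\Lambda)$ be the set of such laws that induce $P$. It places no restriction on the distribution of second choices or on the intensity of preferences.

**Remark 2.1.** For $d=2$, the ranking is determined by $A$, and this is Tan's model. For $d\ge3$, it applies the pairwise odds bound of Levis et al. (2024, Model 4) to rankings. It is not nested with the multi-valued model of JXZZ, which restricts only first choices but uses one confounder for all outcomes. Proposition 3.2 explains why we go beyond one-versus-rest bounds on first choices.

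Define
$$
h(y,u)=u+\Lambda^{-1}(y-u)_+-\Lambda(u-y)_+,\qquad 
\rho_b(x)=\max_{u\in[0,1]}\mathbb E[h(Y,u)\mid X=x,A=b].
$$
Let $q_b(x)$ be the $1/(1+\Lambda)$-quantile of $F_b(\cdot\mid x)$.

**Lemma 2.1.** The maximum is attained at $u=q_b$, and $0\le\rho_b\le m_b$. Moreover:

1. Every $Q\in\mathcal P(\Lambda)$ satisfies $\mathbb E_Q[Y(b)\mid X,R]\ge\rho_b(X)$ on $\{A\ne b\}$.
2. Every law of $(X,V)$ consistent with $P$ extends to some $Q\in\mathcal P(\Lambda)$ under which, for all $b$, $\mathbb E_Q[Y(b)\mid X,V]$ equals $m_b(X)$ on $\{A=b\}$ and $\rho_b(X)$ on $\{A\ne b\}$.

We call $\rho_b$ the *robust index* of $b$. It is the worst-case mean for people who receive $b$ without ranking it first. Put
$$w_b=e_b(m_b-\rho_b),$$
so that $w_b\ge0$ and $\sum_bw_b\le1$. The lower bound $\mu^-_b$ that JXZZ use for $\mathbb E[Y(b)\mid X]$ equals $\rho_b+w_b$.

### 2.2 Policy Learning over Mechanisms

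An *allocation* is a measurable map $\alpha:\mathcal X\times\mathcal V\to\Delta$ from covariates and reported utilities to treatment probabilities. It is *incentive compatible* (IC) if some real-valued payment rule $\tau$ satisfies
$$
v\cdot\alpha(x,v)-\tau(x,v)\ge v\cdot\alpha(x,v')-\tau(x,v')\quad\text{for all }x,v,v'.
$$
Payments may be unbounded and of either sign. They do not enter welfare, which is
$$W_Q(\alpha)=\mathbb E_Q\sum_b\alpha_b(X,V)Y(b).$$

The *share rule* of $\alpha$ is $\pi(x)=\mathbb E_Q[\alpha(X,V)\mid X=x]$. A policy class $\Pi$ is a nonempty set of measurable maps $\mathcal X\to\Delta$, with the topology of $L^2(P_X)$. It may encode budgets, capacities or a functional form. The class of all such maps is $\Pi_o$.

Until Section 4.2, the population is a continuum. Reports then reveal the law of $(X,V)$, and no single report affects it. A *mechanism* for $\Pi$ assigns to each such law an IC allocation with share rule in $\Pi$. Our target is
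$$
W^\star(\Pi)=\sup_{\text{mechanisms for }\Pi}\ \inf_{Q\in\mathcal P(\Lambda)}W_Q .
$$
Since $\mathbb E[Y]$ is identified, the same mechanisms maximize worst-case improvement over free choice.

## 3 Identification

### 3.1 Identification of Robust Criteria

A *menu* is a nonempty set $M\subseteq\mathcal A$. Let $\nu$ be the law of $(X,R)$, and let $D^M(x)\in\Delta$ be the conditional distribution of the favorite treatment in $M$. Note that $D_b^M\ge e_b$ for $b\in M$. A *menu lottery* draws $M$ with probability $\lambda_M(x)$ and lets the individual choose from it. It is IC without payments.

The *priority lottery* with quotas $\pi$ works as follows. Individuals with covariates $x$ draw uniform tickets $\xi\in[0,1)$. In ticket order, each takes her favorite treatment whose quota $\pi_b(x)$ is not yet exhausted.

While the available set is $M$, treatment $b$ is consumed at rate $D_b^M$. The process therefore ends at time $1$, after at most $d$ phases. Let $t_b^\pi(x)$ be the time at which $b$ runs out. Ticket $\xi$ faces the menu $M_\xi=\{b:t_b^\pi>\xi\}$, and $\pi=\int_0^1D^{M_\xi}d\xi$.

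**Proposition 3.1.** Among laws in $\mathcal P(\Lambda)$ with ranking law $\nu$, the minimum welfare of a menu lottery is
$$\mathbb E\sum_M\lambda_M\{\rho\cdot D^M+w(M)\}.\tag{3.1}$$
For the priority lottery, this equals
$$
J_\nu(\pi)=\mathbb E\sum_a\{\pi_a\rho_a+w_at_a^\pi\}.
$$

Compulsory assignment is a lottery over singleton menus. In that case (3.1) is $\mathbb E\sum_a\pi_a\mu_a^-$, the criterion of JXZZ.

### 3.2 The Optimal Mechanism

For shares $z\in\Delta$ and a linear order $\sigma$ on $\mathcal A$, define
$$
\theta_a(z,\sigma)=\min\left\{\frac{z(T)}{e(T)}:\ T\text{ is an initial segment of }\sigma\text{ containing }a\right\}\in[0,1].
$$
For a measurable family of orders $\sigma(x)$, put
$$
U(\pi,\sigma)=\mathbb E\sum_a\{\pi_a\rho_a+w_a\theta_a(\pi(X),\sigma(X))\}.
$$

**Theorem 3.1.** If $\Pi$ is closed and convex, then
$$
W^\star(\Pi)=\inf_\sigma\ \sup_{\pi\in\Pi}U(\pi,\sigma).\tag{3.2}
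$$
More precisely, let $\bar U$ denote the right side.

1. For every $\sigma$ and $\eta>0$, there is a single $Q\in\mathcal P(\Lambda)$ under which every IC allocation satisfies $W_Q(\alpha)\le U(\pi,\sigma)+\eta$, where $\pi$ is its share rule.
2. For every $\nu$, some menu lottery with share rule in $\Pi$ has worst-case welfare at least $\bar U$.
3. If $\Pi$ is also compact, then $\max_{\pi\in\Pi}J_\nu(\pi)\ge\bar U$ for every $\nu$. The priority lottery with quotas maximizing $J_\nu$ is then optimal.

Compactness holds for every closed class when $\mathcal X$ is finite, and for closed convex hulls of VC classes.

The intuition for part 1 is as follows. Suppose that, apart from their first choices, everyone ranks treatments in the order $\sigma$. With widely dispersed intensities, all first-choice groups in an initial segment $T$ must receive nearly the same probability of staying in $T$. These groups have mass $e(T)$ and share $z(T)$ seats, so none gets its first choice with probability much above $z(T)/e(T)$.

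**Corollary 3.1.** For any fixed $\pi$, the priority lottery is max-min optimal among all mechanisms with shares $\pi$. Its guarantee is
$$
\mathbb E\Big[\pi\cdot\rho+\min_\sigma\sum_aw_a\theta_a(\pi,\sigma)\Big]\ \ge\ \mathbb E\sum_a\pi_a\mu_a^- .
$$
The inequality is strict if, with positive probability, some $a$ has $0<\pi_a<1$ and $w_a>0$.

**Remark 3.1.** The priority lottery uses neither outcome data nor $\Lambda$. Policymakers who agree on the shares should therefore agree on how to implement them, however much they disagree about confounding.

### 3.3 First-Best Policies

**Theorem 3.2.** Without constraints on shares,
$$
W^\star(\Pi_o)=\mathbb E[Y]+\mathbb E\Big[\max_b\sum_{a:\,\rho_a<\rho_b}e_a(\rho_b-m_a)\Big].
$$
If $b^\star(x)$ attains the maximum, it is optimal to offer the menu $\{a:\rho_a(x)\ge\rho_{b^\star(x)}(x)\}$.

Thus the optimal policy is a minimum standard on the robust index. It needs no randomization and no information about second choices. For $d=2$, the three possible menus are exactly the three arms of JXZZ.

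The next result measures how many people a given reform must displace. Let $\varphi(\varepsilon)=\varepsilon(1+\log(1/\varepsilon))$, with $\varphi(0)=0$.

**Theorem 3.3.**

1. Let $\varepsilon(x)=\mathrm{TV}(\pi(x),e(x))$. For all preferences, the priority lottery denies at most a fraction $\varphi(\varepsilon(x))$ of those with covariates $x$ their first choice. Consequently,
$$J_\nu(\pi)\ge\mathbb E\big[\pi\cdot m-\varphi(\varepsilon)\max_a(m_a-\rho_a)\big].$$
2. For every $\varepsilon\in(0,1)$ and $\eta>0$, there are $d$, vectors $e,z$ with $\mathrm{TV}(z,e)=\varepsilon$, and preferences under which every IC allocation with shares $z$ denies at least a fraction $\varphi(\varepsilon)-\eta$ their first choice.

When first choices are observed, displacing a fraction $\varepsilon$ suffices (Levis et al., 2024). The factor $1+\log(1/\varepsilon)$ is therefore the exact worst-case cost of private information. It arises because displaced people take seats from others, who are displaced in turn.

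Finally, with binary outcomes, one-versus-rest bounds on first choices alone cannot support the gains in Theorem 3.2.

**Proposition 3.2.** Let outcomes be binary, and replace the events $\{R=r\}$ in Assumption 2.1 by the single event $\{A\ne b\}$. Then
$$W^\star(\Pi_o)=\mathbb E\max\{\mathbb E[Y\mid X],\mu_1^-,\dots,\mu_d^-\}.$$

## 4 Algorithm and Performance Guarantees

### 4.1 Learning the Quotas

In a continuum population, the submitted rankings reveal $\nu$, and hence $e$ and all cutoffs $t^\pi$. Only the outcome distributions must be learned from the sample. Define the score
$$
\psi(Z,\pi;q)=t^\pi_A(X)\,Y+\Big\{\frac{\pi_A(X)}{e_A(X)}-t_A^\pi(X)\Big\}h(Y,q_A(X)).
$$

**Algorithm 1 (Priority Lottery with Learned Quotas).**

1. Split the sample into two equal folds $\mathcal I_1,\mathcal I_2$, taking $n$ even. Fit quantile estimates $\widehat q^{-k}$ with values in $[0,1]$ on the data outside $\mathcal I_k$.
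2. Collect rankings from the target population.
3. Choose $\widehat\pi\in\Pi_n$ to maximize $\widehat J(\pi)=n^{-1}\sum_k\sum_{i\in\mathcal I_k}\psi(Z_i,\pi;\widehat q^{-k})$, up to an error of $1/n$.
4. Run the priority lottery with quotas $\widehat\pi$.

**Assumption 4.1.** The class $\Pi_n$ is a convex subset of the convex hull of a class $\Pi_n^0$. Each coordinate class of $\Pi_n^0$ is VC-subgraph with dimension at most $\mathrm{VC}_n$, where $\mathrm{VC}_n\ge1$. The usual measurability conditions hold.

**Assumption 4.2.** For all $x$ and $a$, $e_a(x)\ge\kappa>0$, and $F_a(\cdot\mid x)$ has a density bounded by $\bar f$.

**Theorem 4.1.** Under Assumptions 4.1 and 4.2, there is a universal constant $C$ such that, for every $\nu$,
$$
\mathbb E\Big[\sup_{\pi\in\Pi_n}J_\nu(\pi)-J_\nu(\widehat\pi)\Big]\le r_n,
$$
where
$$
r_n=\frac{C\Lambda d^{3/2}}{\kappa}\sqrt{\frac{\mathrm{VC}_n}{n}}+\Lambda\bar f\max_k\mathbb E\max_a\{\widehat q_a^{-k}(X)-q_a(X)\}^2 .
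$$
Hence, under every $Q\in\mathcal P(\Lambda)$, Algorithm 1 has expected welfare at least $W^\star(\overline{\Pi}_n)-r_n$, where $\overline{\Pi}_n$ is the closure of $\Pi_n$.

An $n^{-1/4}$ rate for the quantiles gives regret of order $\sqrt{\mathrm{VC}_n/n}$. No margin condition is needed despite the minima in (3.2), because the algorithm estimates $J_\nu$, which is linear in $(m,\rho)$.

### 4.2 Finite Populations and Hard Capacities

Now let $N$ individuals be drawn independently from $Q$. Treatment $b$ has an integer number $Nc_b$ of seats, where $c\in[0,1]^d$ and $\sum_bc_b\ge1$. For shadow prices $p\in\mathbb R^d$, define
$$
g(M,x;p)=\sum_{a\in M}e_a(m_a-p_a)+\{1-e(M)\}\min_{b\in M}(\rho_b-p_b),
$$
$$
G(x;p)=\max_Mg(M,x;p),\qquad W_c=\inf_{p\ge0}\{p\cdot c+\mathbb E\,G(X;p)\}.
$$
Let $\widehat g$ use estimates $\widehat e\in\Delta$ and $0\le\widehat\rho\le\widehat m\le1$ from an independent sample. By Lemma A.3, maximizing $\widehat g$ requires checking at most $d$ threshold menus.

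**Algorithm 2 (Threshold Menus with Shadow Prices).** Set $p^1=0$. For $i=1,\dots,N$:

1. Choose $M_i$ to maximize $\widehat g(\cdot,X_i;p^i)$. Ask individual $i$ for her ranking, and let $B_i$ be her favorite in $M_i$.
2. Give her the treatment she ranks highest among those in $M_i$ with a free seat. If there is none, give her the best free seat overall.
3. Let $p^{i+1}$ be the projection of $p^i+dN^{-1/2}(\mathbf 1_{B_i}-c)$ onto $[0,d]^d$, where $\mathbf 1_b$ is the $b$th unit vector.

Nobody pays the shadow prices. Each individual chooses from a set that her own report cannot affect, so truthful reporting is a weakly dominant strategy.

**Theorem 4.2.** No Bayesian IC mechanism that respects the capacities guarantees expected average welfare above $W_c$, even with payments and knowledge of $Q$. Under every $Q\in\mathcal P(\Lambda)$, Algorithm 2 achieves at least
$$
W_c-\frac{d^2}{\sqrt N}-2\,\mathbb E[\delta(X)],
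$$
where $\delta=d\|\widehat e-e\|_1+\|\widehat m-m\|_\infty+\|\widehat\rho-\rho\|_\infty$, with norms taken over treatments.

## 5 Numerical Illustration

Take three treatments, a binary outcome and no covariates, with $e=(0.2,0.4,0.4)$ and $m=(0.2,0.8,0.8)$. At $\Lambda=2$, the indices are $\rho=(0.1,0.6,0.6)$ and $w=(0.02,0.08,0.08)$.

| Policy | Worst-case welfare |
|---|---|
| Free choice | 0.680 |
| Best mandate | 0.680 |
| Shares $(0,\frac12,\frac12)$ by compulsory assignment | 0.680 |
| Shares $(0,\frac12,\frac12)$ by priority lottery | 0.747 |
| Optimal menu $\{2,3\}$ | 0.760 |

The fourth row uses the worst order, which gives $\theta=(0,5/6,1)$. For every $2\le\Lambda<4$, no mixture of mandates and free choice guarantees any improvement, while removing treatment 1 guarantees a gain of $0.04(4-\Lambda)$.

## 6 Concluding Remarks

Under unobserved confounding, the value of a policy depends on how its shares are implemented. We have characterized the best implementation and the best shares, and shown how to learn them. Theorems 3.1–3.3 and 4.2 use the MSM only through Lemma 2.1. They therefore also apply to bounded-outcome and mean-shift sensitivity models.

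Three limits should be stated. The upper bound uses widely dispersed preference intensities, so prior restrictions on intensities could make prices useful. Payments contingent on realized outcomes are excluded. Finally, if $d\ge3$ and a single confounder must satisfy the ranking bounds for all outcomes jointly, our guarantees remain valid, but we do not claim that they are optimal.

## Appendix A. Proofs for Results in the Main Text

Adding the IC inequalities for $(v,v')$ and $(v',v)$ eliminates payments:
$$
(v-v')\cdot\{\alpha(x,v)-\alpha(x,v')\}\ge0.\tag{A.1}
$$
This is the only consequence of IC used in the upper bounds.

### A.1 Proofs of Lemma 2.1 and Proposition 3.1

Let $\omega\in[\Lambda^{-1},\Lambda]$ be a probability density with respect to $F_b$. For every $u$,
$$
\int y\,\omega\,dF_b=u+\int(y-u)\,\omega\,dF_b\ge\int h(y,u)\,dF_b .
$$
Equality holds when $u=q_b$, $\omega=\Lambda$ below $q_b$, and $\omega=\Lambda^{-1}$ above it. Since $F_b(q_b-)\le1/(1+\Lambda)\le F_b(q_b)$, we can choose $\omega(q_b)\in[\Lambda^{-1},\Lambda]$ so that this $\omega$ integrates to one. Call the resulting law $F_b^-$.

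Thus $q_b$ attains the maximum, and $\rho_b\ge0$ is the smallest admissible mean. This gives part 1. Taking $\omega\equiv1$ gives $\rho_b\le m_b$. For part 2, draw the $Y(b)$ independently given $(X,V)$, from $F_b$ if $A=b$ and from $F_b^-$ otherwise.

For Proposition 3.1, offer the menu $M$ at $x$. For $b\in M$, everyone with $A=b$ takes $b$, contributing $e_bm_b$. A further mass $D_b^M-e_b$, determined by $R$, also takes $b$. By part 1, it contributes at least $(D_b^M-e_b)\rho_b$, with equality under the law of part 2. Summing gives (3.1). For the priority lottery, use $\int_0^1D^{M_\xi}d\xi=\pi$ and $\int_0^1w(M_\xi)d\xi=\sum_aw_at_a^\pi$. ∎

### A.2 Three Lemmas

**Lemma A.1 (Cutoffs).** Fix $x$ and $\nu$. Let $t,t'$ be the cutoffs for quotas $z,z'$, and let $s\ge0$.

1. The set $T_s=\{b:t_b\le s\}$ satisfies $z(T_s)\le s\,e(T_s)$.
2. The set $B=\{b:t_b-t_b'>s\}$ satisfies $s\,e(B)\le z(B)-z'(B)$.

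In particular,
$$\|t-t'\|_\infty\le \mathrm{TV}(z,z')/\min_be_b.\tag{A.2}$$

*Proof.* (1) Treatments in $T_s$ are taken only with tickets $\xi<s$. For those tickets, every treatment outside $T_s$ is available. Hence only individuals whose first choice lies in $T_s$ take a treatment in $T_s$.

(2) Assume $B\ne\emptyset$, so $s<1$. Let $M_\xi$ and $M'_\xi$ be the menus defined by $t$ and $t'$. Suppose a ranking selects $b\in B$ from $M'_\xi$. Then $\xi+s<t_b'+s<t_b\le1$, so $b\in M_{\xi+s}$. Any $a\in M_{\xi+s}\setminus B$ has $t_a'\ge t_a-s>\xi$, so it belongs to $M'_\xi$ and is ranked below $b$. The ranking therefore selects an element of $B$ from $M_{\xi+s}$.

It follows that tickets in $[s,1)$ contribute at least $z'(B)$ to $z(B)$. For tickets in $[0,s)$, all of $B$ is available, so they contribute at least $s\,e(B)$. This proves (2). Applying it in both directions gives (A.2). ∎

**Lemma A.2 (Least Favorable Preferences).** For every $\sigma$ and $\eta>0$, there is a law of $(X,V)$ consistent with $P$ under which every IC allocation, with share rule $\pi$, satisfies
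$$
\mathbb E[\alpha_a(X,V)\mid X,A=a]\le\theta_a(\pi(X),\sigma(X))+\eta\quad\text{for all }a.
$$

*Proof.* Fix an integer $L\ge\max(2,3d/\eta)$. Condition on $x$, and relabel treatments so that $\sigma(x)$ is $1,\dots,d$.

**Step 1. Construction.** Independently of $A$, draw independent exponents $\ell_b$, each uniform on $\{(b-1)L+1,\dots,bL\}$. Set $V=v^A(\ell)$, where
$$
v^a_a(\ell)=0,\qquad v^a_b(\ell)=-L^{\ell_b}\quad(b\ne a).
$$
These utilities are distinct, and their top is $A$. Let $\bar\alpha^a=\mathbb E_\ell\,\alpha(x,v^a(\ell))$, so that $\pi=\sum_ae_a\bar\alpha^a$.

**Step 2. Comparing first-choice groups.** Fix $a,a'<k$ and a vector $\ell$ with $\ell_k<kL$. Put $v=v^a(\ell+\mathbf 1_k)$ and $v'=v^{a'}(\ell)$. These vectors agree in all coordinates above $k$. In coordinate $k$, $v_k-v_k'=-(L-1)L^{\ell_k}$. In each coordinate below $k$, they differ by at most $L^{\ell_k-1}$.

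Since $\|\alpha(x,v)-\alpha(x,v')\|_1\le2$, (A.1) gives
$$
\alpha_k(x,v)-\alpha_k(x,v')\le\frac{2L^{\ell_k-1}}{(L-1)L^{\ell_k}}\le\frac2L .
$$
As $\ell$ varies, $\ell+\mathbf 1_k$ covers all exponent vectors except a set of probability $1/L$. Averaging yields
$$
\bar\alpha^a_k\le\bar\alpha^{a'}_k+3/L\qquad\text{for all }a,a'<k.\tag{A.3}
$$

**Step 3. Counting seats.** For $a,a'\le k$, apply (A.3), with the roles of $a$ and $a'$ exchanged, to each coordinate $j>k$:
$$
\bar\alpha_a^a\le1-\sum_{j>k}\bar\alpha^a_j\le1-\sum_{j>k}\bar\alpha^{a'}_j+\eta=\bar\alpha^{a'}([k])+\eta .
$$
Average over $a'\le k$ with weights $e_{a'}/e([k])$. Since $\sum_{a'\le k}e_{a'}\bar\alpha^{a'}([k])\le\pi([k])$, we obtain $\bar\alpha_a^a\le\pi([k])/e([k])+\eta$. Minimize over $k\ge a$. ∎

**Lemma A.3 (Threshold Menus).** Fix $x$ and $p\in\mathbb R^d$. Let $\tilde\rho=\rho-p$, and let $\sigma_p$ order the treatments by increasing $\tilde\rho$, breaking ties by label.

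1. For every $\nu$ and $M$, $\tilde\rho\cdot D^M+w(M)\ge g(M,x;p)$.
2. The maximum $G(x;p)$ is attained by a menu of the form $\{a:\tilde\rho_a\ge\tilde\rho_b\}$.
3. For every $z\in\Delta$, $\tilde\rho\cdot z+\sum_aw_a\theta_a(z,\sigma_p)\le G(x;p)$.

*Proof.* (1) For $b\in M$, the numbers $D_b^M-e_b$ are nonnegative and sum to $1-e(M)$. Also $e_b\tilde\rho_b+w_b=e_b(m_b-p_b)$. The claim follows.

(2) Let $s=\min_{b\in M}\tilde\rho_b$. Adding a treatment $a$ with $\tilde\rho_a\ge s$ changes $g$ by $e_a(m_a-p_a-s)\ge0$.

(3) Relabel so that $\sigma_p$ is $1,\dots,d$, and write $\theta_k=\theta_k(z,\sigma_p)$. Summation by parts and $z([k])\ge\theta_ke([k])$ bound the left side by
$$
\tilde\rho_d-\sum_{k<d}(\tilde\rho_{k+1}-\tilde\rho_k)\,e([k])\,\theta_k+\sum_kw_k\theta_k .
$$
This expression is affine in $\theta$. Since $0\le\theta_1\le\dots\le\theta_d=1$, the vector $\theta$ is a convex combination of the step vectors $(\mathbb 1\{k\ge j\})_k$, for $j=1,\dots,d$. At the $j$th step vector, the expression equals
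$$
e([j])\tilde\rho_j+\sum_{a>j}e_a\tilde\rho_a+\sum_{a\ge j}w_a=g(\{j,\dots,d\},x;p),
$$
which is at most $G(x;p)$. ∎

### A.3 Proofs of Theorem 3.1 and Corollary 3.1

**Part 1.** Extend the law in Lemma A.2 by Lemma 2.1(2). Then
$$W_Q(\alpha)=\mathbb E\sum_a\{\pi_a\rho_a+w_a\bar\alpha_a^a\}\le U(\pi,\sigma)+\eta,$$
because $w_a\ge0$ and $\sum_aw_a\le1$. In particular, $W^\star(\Pi)\le\bar U$.

**Part 2.** Fix $\nu$. For a menu lottery $\lambda$, let $S(\lambda)=\sum_M\lambda_MD^M$ be its share rule and $I(\lambda)$ the value (3.1). Menu lotteries form a bounded closed convex subset of an $L^2$ space, and $S$ and $I$ are continuous and linear. Hence the set of pairs $(S(\lambda),I(\lambda))$ is convex and weakly compact.

Suppose this set is disjoint from the closed convex set $\Pi\times[\bar U,\infty)$. Strict separation gives $p\in L^2(P_X;\mathbb R^d)$, $\beta\in\mathbb R$ and $\gamma>0$ such that
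$$
\beta I(\lambda)-\mathbb E[p\cdot S(\lambda)]+\gamma\le\beta s-\mathbb E[p\cdot\pi]\tag{A.4}
$$
for all $\lambda$, all $\pi\in\Pi$ and all $s\ge\bar U$. Letting $s\to\infty$ shows that $\beta\ge0$. Every $\pi$ equals $S(\lambda)$ for a lottery over singletons, which rules out $\beta=0$. Rescale so that $\beta=1$.

Let $\lambda$ select a maximizer of $g(\cdot,x;p(x))$. By Lemma A.3(1) and (3), for every $\pi$,
$$
I(\lambda)-\mathbb E[p\cdot S(\lambda)]\ge\mathbb E\,G(X;p(X))\ge U(\pi,\sigma_p)-\mathbb E[p\cdot\pi].
$$
Taking $s=\bar U$ in (A.4) gives $\sup_{\pi\in\Pi}U(\pi,\sigma_p)\le\bar U-\gamma$, contrary to the definition of $\bar U$. This proves part 2, and hence (3.2).

**Part 3.** Fix $\nu$ and $\eta>0$. The quotas determine the order in which treatments run out, while the best quotas depend on that order. We resolve this circularity with a fixed point.

*Step 1. The fixed point.* By (A.2) and bounded convergence, $\pi\mapsto t^\pi$ is continuous from $L^2$ to $L^1$. Thus $J_\nu$ is continuous and attains its maximum on $\Pi$. Define
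$$\mathrm{dist}(\pi,\pi')=\mathbb E\|t^\pi-t^{\pi'}\|_1 .$$
By compactness, there are finitely many $\pi^j\in\Pi$ such that every $\pi\in\Pi$ has $\mathrm{dist}(\pi,\pi^j)<\eta^2$ for some $j$. Let $\sigma^j(x)$ order the treatments by increasing $t^{\pi^j}(x)$, breaking ties by label. Choose $\zeta^j\in\Pi$ with $U(\zeta^j,\sigma^j)\ge\bar U-\eta$.

Let $\beta(\pi)$ be the probability vector with $\beta_j(\pi)$ proportional to $(\eta^2-\mathrm{dist}(\pi,\pi^j))_+$. Since $\Pi$ is convex, $\lambda\mapsto\beta(\sum_j\lambda_j\zeta^j)$ is a continuous self-map of a simplex. Brouwer's theorem gives a fixed point $\lambda$. Put $\pi=\sum_j\lambda_j\zeta^j$. Then $\mathrm{dist}(\pi,\pi^j)<\eta^2$ whenever $\lambda_j>0$.

*Step 2. Its welfare.* Fix $x$ and $a$, and let $T_s=\{b:t_b^\pi\le s\}$. For $s\in[t_a^\pi,t_a^\pi+\eta]$, we have $a\in T_s$, and Lemma A.1(1) gives
$$
t_a^\pi+\eta\ge\frac{\pi(T_s)}{e(T_s)}=\sum_j\lambda_j\frac{\zeta^j(T_s)}{e(T_s)} .
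$$
Outside a set of $s$ with Lebesgue measure at most $\|t^\pi-t^{\pi^j}\|_1$, we have $T_s=\{b:t_b^{\pi^j}\le s\}$. This is an initial segment of $\sigma^j$ containing $a$, so the $j$th ratio is at least $\theta_a(\zeta^j,\sigma^j)$. On the exceptional set, the ratio is nonnegative. Averaging over $s$ and using $\theta_a\le1$ gives
$$
t_a^\pi\ge\sum_j\lambda_j\Big\{\theta_a(\zeta^j,\sigma^j)-\frac{\|t^\pi-t^{\pi^j}\|_1}{\eta}\Big\}-\eta .
$$
Multiply by $w_a$, sum over $a$, add $\pi\cdot\rho$ and take expectations:
$$
J_\nu(\pi)\ge\sum_j\lambda_jU(\zeta^j,\sigma^j)-2\eta\ge\bar U-3\eta .
$$
Letting $\eta\to0$ proves part 3.

**The corollary.** Take $\Pi=\{\pi\}$ and minimize over $\sigma(x)$ pointwise. For $T\ni a$, we have $\pi(T)/e(T)\ge\pi_a$. If $0<\pi_a<1$, this inequality is strict, since $e(T)<1$ for $T\ne\mathcal A$ and the ratio is $1$ for $T=\mathcal A$. Now use $\mu_a^-=\rho_a+w_a$. ∎

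### A.4 Proof of Theorem 3.2

Theorem 3.1(1) and Lemma A.3(3), with $p=0$, give $W^\star(\Pi_o)\le\mathbb E\,G(X;0)$. By Proposition 3.1 and Lemma A.3(1), offering a maximizer of $g(\cdot,x;0)$ attains this bound. By Lemma A.3(2), we may take $M=\{a:\rho_a\ge\rho_b\}$, for which
$$g(M,x;0)=\mathbb E[Y\mid X=x]+\sum_{a\notin M}e_a(\rho_b-m_a).$$
Maximizing over $b$ gives the result. ∎

### A.5 Proof of Theorem 3.3

(1) With quotas $e$, all cutoffs equal $1$. Lemma A.1(2), with $z=e$ and $z'=\pi$, gives $e(\{a:1-t^\pi_a>s\})\le\varepsilon/s$. The displaced fraction is therefore
$$
\sum_ae_a(1-t_a^\pi)\le\int_0^1\min(1,\varepsilon/s)\,ds=\varphi(\varepsilon).
$$
The integrand of $J_\nu(\pi)$ equals $\pi\cdot m-\sum_a(\pi_a-e_at_a^\pi)(m_a-\rho_a)$. The weights $\pi_a-e_at_a^\pi$ are nonnegative and sum to the displaced fraction. This gives the welfare bound.

(2) Let $e_1=\varepsilon$ and $e_k=(1-\varepsilon)/(d-1)$ for $k\ge2$. Obtain $z$ from $e$ by moving the whole share of treatment 1 to treatment $d$. In the natural order, $\theta_k=1-\varepsilon/e([k])$ for $k<d$, and $\theta_d=1$. Hence, as $d\to\infty$,
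$$
\sum_ke_k(1-\theta_k)=\varepsilon+\varepsilon\sum_{k=2}^{d-1}\frac{e_k}{e([k])}\longrightarrow\varepsilon+\varepsilon\int_\varepsilon^1\frac{ds}{s}=\varphi(\varepsilon).
$$
Take $d$ large and apply Lemma A.2 with $\eta/2$. ∎

### A.6 Proof of Proposition 3.2

Mandates and free choice attain the stated value. For the upper bound, condition on $x$. For each $b$, let $Y(b)$ be Bernoulli with mean $\rho_b$ on $\{A\ne b\}$, placing as many of its zeros as possible on $\{Y=0\}$. This is admissible in the weaker model, and
$$
Q(Y=0,Y(b)=0\mid x)=\min\{1-\mu_b^-,\ 1-\mathbb E[Y\mid x]\}.
$$
On $\{Y=0\}$, choose $V\in\mathcal V$ with top $A$ and within $\eta$ of $(1-Y(b))_b$ in sup norm. This is possible because $1-Y(A)=1$. Elsewhere, choose any $V$ with top $A$.

Fix $v_0\in\mathcal V$ with $\|v_0\|_\infty\le\eta$. On $\{Y=0\}$, (A.1) gives
$$
\sum_b(1-Y(b))\alpha_b(x,V)\ge\sum_b(1-Y(b))\alpha_b(x,v_0)-4\eta .
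$$
Thus every IC allocation yields outcome zero with probability at least $\min_bQ(Y=0,Y(b)=0\mid x)-4\eta$. Let $\eta\to0$. ∎

### A.7 Proof of Theorem 4.1

Let $\widetilde J(\pi)$ be the average over the two folds of $\int\psi(z,\pi;\widehat q^{-k})\,dP(z)$.

**Step 1. Bias.** Let $H_a(u)=\mathbb E[h(Y,u)\mid X,A=a]$. For any fixed $\widehat q$,
$$
J_\nu(\pi)-\mathbb E\,\psi(Z,\pi;\widehat q)=\mathbb E\sum_a(\pi_a-e_at_a^\pi)\{\rho_a-H_a(\widehat q_a)\}.
$$
The weights are nonnegative and sum to at most one. The derivative $H_a'(u)=1-\Lambda^{-1}-(\Lambda-\Lambda^{-1})F_a(u)$ vanishes at $q_a$ and is $\Lambda\bar f$-Lipschitz. Therefore
$$0\le\rho_a-H_a(u)\le\tfrac12\Lambda\bar f(u-q_a)^2 .$$
It follows that $\widetilde J\le J_\nu$, and that $\mathbb E\sup_\pi(J_\nu-\widetilde J)$ is at most the second term of $r_n$.

**Step 2. Fluctuations.** Write $\psi=t_A^\pi(Y-h)+\pi_Ah/e_A$. Both $|h|$ and $|Y-h|$ are at most $\Lambda$. By (A.2), $\psi$ is a $\Lambda\sqrt d/\kappa$-Lipschitz function of the vector $\pi(X)$ in Euclidean norm.

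Maurer's (2016) inequality states that, for $K$-Lipschitz functions $\phi_i$ and independent Rademacher signs,
$$
\mathbb E\sup_\pi\sum_i\epsilon_i\phi_i(\pi(X_i))\le\sqrt2K\,\mathbb E\sup_\pi\sum_{i,a}\epsilon_{ia}\pi_a(X_i).
$$
The sum on the right is linear in $\pi$, so its supremum over $\Pi_n$ is at most its supremum over $\Pi_n^0$. For a $[0,1]$-valued VC-subgraph class, the expected Rademacher supremum over at most $n$ points is bounded by a universal constant times $\sqrt{n\mathrm{VC}_n}$ (van der Vaart and Wellner, 2023, Theorems 2.6.7 and 2.14.1). We apply this bound to each of the $d$ coordinates.

On each fold, condition on the other fold and symmetrize, once for $\psi$ and once for $-\psi$. This gives, for a universal $C'$,
$$
\mathbb E\sup_\pi(\widehat J-\widetilde J)+\mathbb E\sup_\pi(\widetilde J-\widehat J)\le\frac{C'\Lambda d^{3/2}}\kappa\sqrt{\frac{\mathrm{VC}_n}n}.
$$

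**Step 3. Conclusion.** Since $\widetilde J\le J_\nu$ and $\widehat\pi$ maximizes $\widehat J$ up to $1/n$,
$$
\sup_\pi J_\nu(\pi)-J_\nu(\widehat\pi)\le\sup_\pi(J_\nu-\widetilde J)+\sup_\pi(\widetilde J-\widehat J)+\sup_\pi(\widehat J-\widetilde J)+\frac1n .
$$
Steps 1 and 2 give the regret bound.

Bounded VC-subgraph classes are totally bounded in $L^2(P_X)$, and so are their convex hulls. Hence $\overline\Pi_n$ is compact and convex. Theorem 3.1(3) and continuity of $J_\nu$ give $\sup_{\Pi_n}J_\nu\ge W^\star(\overline\Pi_n)$. The welfare claim now follows from Proposition 3.1. ∎

### A.8 Proof of Theorem 4.2

**Upper bound.** Fix $p\ge0$ and $\eta>0$, and take $Q$ from Theorem 3.1(1) with $\sigma=\sigma_p$. Given a Bayesian IC mechanism, let $\alpha^i(x,v)$ be the allocation of individual $i$, averaged over the other individuals and the mechanism's randomness. Then $\alpha=N^{-1}\sum_i\alpha^i$ is IC. By independence, expected average welfare equals $W_Q(\alpha)$. Feasibility gives $\mathbb E\,\pi(X)\le c$. By Lemma A.3(3),
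$$W_Q(\alpha)\le U(\pi,\sigma_p)+\eta\le p\cdot c+\mathbb E\,G(X;p)+\eta.$$
Take the infimum over $p$ and $\eta$.

**Lower bound.** Put $\chi_i=\mathbf 1_{B_i}-c$, and let $O=\sum_b(\sum_i\chi_{ib})_+$ be total excess demand.

*Step 1. At most $dO$ individuals fail to receive $B_i$.* The set of full treatments grows over time and takes at most $d$ nonempty values. Let $T$ be one of them. Anyone seated in $T$ was served while the set of full treatments was contained in $T$. She either received $B_i$ or found it full, so $B_i\in T$ in both cases.

Hence the number of individuals with $B_i\in T$ who are seated outside $T$ is $\#\{i:B_i\in T\}-Nc(T)\le O$. Anyone denied $B_i$ is counted in this way when $T$ is the set of full treatments at her turn. This proves the claim.

*Step 2. Prices control excess demand.* Let $\gamma=d/\sqrt N$. For every $p\in[0,d]^d$, projection gives
$$\|p^{i+1}-p\|_2^2\le\|p^i-p\|_2^2+2\gamma(p^i-p)\cdot\chi_i+\gamma^2d.$$
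Summing over $i$ yields
$$
\sum_i(p-p^i)\cdot\chi_i\le\frac{d^3}{2\gamma}+\frac{\gamma Nd}2=d^2\sqrt N .
$$
Taking $p_b=d\,\mathbb 1\{\sum_i\chi_{ib}>0\}$ gives $dO\le\sum_ip^i\cdot\chi_i+d^2\sqrt N$.

*Step 3. Welfare.* Outcomes lie in $[0,1]$, so total welfare is at least
$$
\sum_iY_i(B_i)-dO\ge\sum_i\{Y_i(B_i)-p^i_{B_i}+p^i\cdot c\}-d^2\sqrt N .
$$
For $p\in[0,d]^d$, the quantity $g$ is an $e$-weighted average of terms bounded by $d$ in absolute value. Estimation changes each term by at most $\|\widehat m-m\|_\infty+\|\widehat\rho-\rho\|_\infty$. Hence $|\widehat g-g|\le\delta$, and
$$g(M_i,X_i;p^i)\ge G(X_i;p^i)-2\delta(X_i).$$

Condition on the estimates. The price $p^i$ is independent of individual $i$. Proposition 3.1 and Lemma A.3(1) therefore give
$$
\mathbb E[Y_i(B_i)-p^i_{B_i}+p^i\cdot c\mid p^i]\ge p^i\cdot c+\int\{G(x;p^i)-2\delta(x)\}\,dP_X(x).
$$
The right side is at least $W_c-2\int\delta\,dP_X$. Average over $i$ and over the estimates. ∎
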